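# Near-optimal Communication for Offloading $k$-Means via Multilevel Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data source holds $n$ points in $\mathbb R^d$ and sends one message to a powerful server, which must solve $k$-means within a factor $1+\epsilon$. Lu et al. proposed a summary of $\tilde O(k^3/\epsilon^6)$ scalars, computed in time $\tilde O(nd/\epsilon^2)$. The smallest coresets now known for this purpose have $\tilde O(N^*)$ points, where $N^*=k\epsilon^{-2}\min\{\sqrt k,1/\epsilon\}$, and each point still needs many coordinates. We show that: (i) $\tilde O(N^*)$ scalars in total, computed in near-linear time, suffice if the source maps the solution back to $\mathbb R^d$; (ii) with $O(kd/\epsilon)$ more scalars, the server outputs the centers itself; and (iii) unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time source can improve either the $\epsilon^{-2}$ dependence or the $kd/\epsilon$ term by a fixed power of $\epsilon$. For fixed $k\ge2$, the exponent of $1/\epsilon$ thus drops from 6 in Lu et al., and 3 in later work, to the optimal value 2.

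## 1 Introduction

A device at the network edge often holds more data than it can cluster or transmit. Lu et al. [1] studied this situation for $k$-means. The device computes a short summary, and a server solves the hard optimization problem. Their main result [1, Theorem 4.4] combines dimensionality reduction (DR) with cardinality reduction (CR) to obtain a summary of $\tilde O(k^3/\epsilon^6)$ scalars.

Better DR and CR methods improve this bound, but the cost remains a number of points times a number of coordinates. For fixed $k$, the best known product is $\tilde O(\epsilon^{-2})\cdot O(\epsilon^{-1})$.

We avoid the product by describing different points to different accuracies. Many points are described coarsely. Successively smaller samples, described more finely, correct the resulting bias. Throughout, let
$$N^*:=\frac{k}{\epsilon^2}\min\Big\{\sqrt k,\frac1\epsilon\Big\}.$$

### 1.1 Summary of Contributions

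1) With one message of $O(kd/\epsilon)+\tilde O(N^*)$ scalars, the server computes $(1+\epsilon)$-approximate centers in $\mathbb R^d$ and estimates the optimal cost (Theorem 4.1).

2) If the source maps the solution back to $\mathbb R^d$, then $\tilde O(N^*)\le\tilde O(k^{3/2}/\epsilon^2)$ scalars suffice (Theorem 4.2). In both cases the source runs in time $\tilde O(nd)$ once $n\ge\mathrm{poly}(k/\epsilon)$.

3) We prove conditional lower bounds of $\epsilon^{-2+\beta}$ and $kd\,\epsilon^{-1+\beta}$ for every $\beta>0$ (Theorem 5.1). They apply to arbitrary summaries computed in polynomial time.

**Roadmap.** Section 2 discusses earlier work and Section 3 fixes the model. Section 4 gives the algorithms, Section 5 the lower bounds, and Section 6 the remaining questions. The proofs are in Appendix A.

## 2 Related Work

**Dimensionality reduction:** The costs of all $k$-partitions are preserved by $\lceil k/\epsilon\rceil$ principal components, up to a constant shift [2], or by a random projection to $O(\epsilon^{-2}\log(k/\epsilon))$ dimensions [3].

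**Cardinality reduction:** Coresets preserving all solutions have size $\tilde O(k\epsilon^{-2}\min\{\sqrt k,\epsilon^{-2}\})$ [4], [5], [6]; see [5] for lower bounds. Prabhu, Schwiegelshohn and Shyam [7] showed that $\tilde O(k/\epsilon^3)$ points suffice to preserve approximation guarantees. Together these give $\tilde O(N^*)$ points. Coresets can be built in near-linear time [8].

**Bit complexity:** Zhu et al. [9] showed that preserving the cost of every solution takes $\Omega(kd/\epsilon^2)$ bits in high dimension. Cohen-Addad et al. [10] construct coresets over distributed data, with a leading term of $\tilde O(kd/\epsilon^4)$ bits.

**Ideas we borrow:** Our estimator is a multilevel Monte Carlo estimator [11]. Rings are due to Chen [12]. Chaining and the use of a rough solution to reduce variance appear in [4], [6]. Approximating centers by sampled points comes from [13], [14], and restricting the analysis to such centers is the idea behind [7]. The lower bounds adapt the Fourier encoding of Li, Wang and Woodruff [15], Breiman's hinge representation [16], and the domination argument in Dell's proof [17] of Drucker's theorem [18].

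*Limitations & improvements:* The summaries above use the same number of coordinates for every point. We reduce the cost of this dimension factor to a polylogarithm, and show that the resulting dependence on $\epsilon$ is optimal.

## 3 Background and Formulation

### 3.1 Notations & Definitions

The input $P$ is a multiset of $n\ge k$ points of $\{-\Delta,\dots,\Delta\}^d$, and $\epsilon\in(0,1/2)$. For a weighted set $Q$, let
$$\mathrm{cost}(Q,X)=\sum_{x\in Q}w_x\min_{c\in X}\|x-c\|^2,$$
and let $\mathrm{OPT}(Q)$ be its minimum over $|X|\le k$. The cost of a partition is its cost when each part is served by its centroid.

A *scalar* is a string of $O(B)$ bits, where $B=\log(nd\Delta/\epsilon)$. In communication bounds, $\tilde O$ hides only powers of $\log(k/\epsilon)$. In running times it also hides powers of $B$. The failure probability $\delta$ is an arbitrary fixed constant, on which hidden constants may depend. Running times count arithmetic operations, and polynomially many bits of precision suffice for all of them.

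### 3.2 Known DR and CR Results

**Theorem 3.1 ([8]).** In time $\tilde O(nd)$ one can compute a positively weighted subset $Q\subseteq P$ of size $n_0=\mathrm{poly}(k/\epsilon)$ such that, with probability at least $1-\delta/4$, $\mathrm{cost}(Q,X)\in(1\pm\epsilon)\,\mathrm{cost}(P,X)$ for all $|X|\le k$.

Changing each weight by at most $\epsilon/n_0$ changes $\mathrm{cost}(Q,X)$ by at most $\epsilon\,\mathrm{cost}(P,X)$. After rounding and rescaling, we may therefore assume that the weights are positive $O(B)$-bit integers. If $Q$ has at most $k$ points, they are the solution. Otherwise $\mathrm{OPT}(Q)\ge1/2$, which we assume from now on.

**Lemma 3.1 ([19]).** Let $S$ have $t=\Theta(\theta^{-2}\log(1/p))$ rows and $\Theta(\log(1/p))$-wise independent uniform entries $\pm t^{-1/2}$. For fixed $r,v$,
$$\Pr\big[|\langle Sr,Sv\rangle-\langle r,v\rangle|>\theta\|r\|\|v\|\big]\le p.$$

### 3.3 Problem Statement

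The source uses private randomness and sends one message. The server applies an arbitrary function to it. The server must output an estimate in $(1\pm\epsilon)\mathrm{OPT}(P)$ and a solution in one of two forms.

- *Explicit:* a set $X\subset\mathbb R^d$ of at most $k$ centers with $\mathrm{cost}(P,X)\le(1+\epsilon)\mathrm{OPT}(P)$.
- *Implicit:* a string from which the source computes such an $X$ in polynomial time.

As in [1], the *communication cost* is the number of scalars that the source sends, and the *complexity* is the running time of the source.

*Remark:* Theorem 4.4 of [1] claims explicit centers at a cost independent of $d$. This cannot hold. If $P$ has only $k$ distinct points, the server must recover them exactly, which takes $\Omega(kd)$ bits for large $d$. The proof in [1] applies the Johnson–Lindenstrauss (JL) lemma to centers that depend on the projection. We therefore compare with that bound in the implicit form, and treat the explicit form separately.

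## 4 Multilevel DR and CR

We will describe a point to accuracy $\tau$ with about $\min\{\sqrt k/\tau,1/\tau^2\}$ scalars. The average correction from accuracy $2\tau$ to accuracy $\tau$ will be estimated from about $k\tau/\epsilon^2$ samples. The product is at most $N^*$ for every $\tau\ge\epsilon$.

Let $c_1$ and then $c_2$ be sufficiently large constants. Let $L$ be the least positive integer with $c_2L^22^{-L}\le\epsilon$, and set
$$\tau_\ell=2^{-\ell},\quad \lambda=2^{-L},\quad \gamma=c_2L\lambda,\quad M=\lceil k/\epsilon\rceil,\quad \Lambda=L+\log_2(n_0k).$$
Then $\gamma L\le\epsilon$, $1/\lambda=\tilde O(1/\epsilon)$ and $\Lambda=O(\log(k/\epsilon))$.

### 4.1 Anchors, Rings and Dictionary

By local search [20], the source finds $k$ *anchors* $A\subseteq Q$ with $R_0:=\mathrm{cost}(Q,A)=O(\mathrm{OPT}(Q))$. Let $a(x)$ be the anchor nearest to $x$, and let $r_x=x-a(x)$. Let $W(a)$ and $R_a$ be the weight and the cost of the points with anchor $a$.

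Let $\rho_a$ be the least integer power of 2 with $\rho_a^2\ge2(R_a+R_0/k)/W(a)$. Let $\rho_x$ be the least integer power of 2 that is at least $\max\{\|r_x\|,\rho_{a(x)}\}$. The *ring* $(a,\rho)$ consists of the points with $a(x)=a$ and $\rho_x=\rho$, and has weight $W(a,\rho)$.

Put $R=\sum_xw_x\rho_x^2$. Markov's inequality and the bound $\rho_x^2\le\rho_{a(x)}^2+4\|r_x\|^2$ give
$$R_0\le R\le20R_0,\quad W(a,\rho_a)\ge\frac{W(a)}2,\quad \sum_{a(x)=a}w_x\rho_x^2\le3W(a)\rho_a^2,\quad \rho_a^2\ge\frac R{10kW(a)}.\tag{1}$$
All samples are drawn independently from the distribution $\mathcal D(x)=w_x\rho_x^2/R$.

The *dictionary* consists of $M$ samples $y_1,\dots,y_M$. The set $U$ of *atoms* contains $0$, the vectors $\pm r_{y_i}/\rho_{y_i}$, and the unit vectors $(a-a')/\|a-a'\|$ for distinct anchors $a,a'$.

For $0\le i\le L$, let $V_i$ be the span of the anchor differences and of the residuals $r_y$ of the first $\min\{2^ik,M\}$ dictionary points. On $V:=V_L=\mathrm{span}(U)$ define
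$$\|v\|_U=\min\Big\{\sum_{u\in U}|\alpha_u|:v=\sum_u\alpha_uu\Big\},\qquad \|v\|_*=\max\Big\{\|v\|_U,\ \max_i2^{i/2}\mathrm{dist}(v,V_i)\Big\}.$$
We have $\|v\|\le\|v\|_*$, with equality for anchor differences. Let $\bar r_x$ be the orthogonal projection of $r_x/\rho_x$ onto $V$.

### 4.2 DR at a Given Accuracy

**Lemma 4.1.** Let $\tau\in[\lambda,1]$. A vector $r\in V$ with $\|r\|\le1$ can be encoded by $\tilde O(\min\{\sqrt k/\tau,\tau^{-2}\})$ scalars, using $O(\Lambda^2)$ random bits, so that the decoded vector $z\in V$ satisfies:

1. for each fixed $v\in V$, $\Pr[|\langle z-r,v\rangle|>\tau\|v\|_*]\le(\lambda/M)^4/k$;
2. always $\|z\|\le4M$;
3. always, either $z=0$ or $|\langle z-r,u\rangle|\le\sqrt\tau$ for all $u\in U$.

For a sample $x$ and $\ell\ge1$, let $z_\ell$ be the decoded version of $\bar r_x$ at accuracy $\tau_\ell$. Put $z_0=0$, which has the same three properties for $\tau_0=1$.

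### 4.3 The Server's Objective

Let $\mathcal K$ be the set of integer powers $\kappa$ of 2 with $R/(4kn_0w_x)\le\kappa^2\le R/(kw_x)$ for some $x\in Q$. It has $O(n_0\log n_0)$ elements and is described by a mask of $O(B)$ bits.

**Definition 4.1.** A *candidate* $C$ specifies, for each $j\le k$, an anchor $a_j$, a scale $\kappa_j\in\mathcal K$, an integer $m_j\ge1$ and a vector $e_j\in V$, such that:

- $\sum_jm_j^2\le c_1kL$ and $\|e_j\|_*\le m_j\kappa_j$;
- $e_j$ is a combination of atoms whose coefficients are multiples of $\lambda\kappa_j/|U|$ with absolute sum at most $m_j\kappa_j$;
- $J(a,\rho_a)\neq\emptyset$ for every anchor $a$, where
$$J(a,\rho):=\{j:\min\{\kappa_j,\|a_j-a\|\}\le40\rho\}.$$

Its centers are $X_C=\{a_j+e_j\}_{j\le k}$. There are at most $\exp(2^{O(\Lambda)})$ candidates.

Let $q_j$ be $\|e_j\|^2$ rounded up to a multiple of $\gamma\kappa_j^2$. For a ring $(a,\rho)$, write
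$$h_j=a_j-a,\qquad v_j=h_j+e_j,\qquad s_j=\|h_j\|+m_j\kappa_j\ \ge\ \|v_j\|_*.$$
Define the *scores*
$$f_j(z,\tau)=\|h_j\|^2+2\langle h_j,e_j\rangle+q_j-2\rho\langle z,v_j\rangle+\gamma s_j^2+3\tau\rho s_j,\tag{2}$$
and let $f(a,\rho,z,\tau)=\min_{j\in J(a,\rho)}f_j(z,\tau)$. The last two terms of (2) penalize centers whose cost is hard to estimate.

For a point $x$ of the ring, the *exact scores* are
$$f_j(\bar r_x,0)=\|x-a_j-e_j\|^2-\|r_x\|^2+(q_j-\|e_j\|^2)+\gamma s_j^2.\tag{3}$$
Let $s(x)$ be the value of $s_j$ at a minimizer of (3) over $J(a,\rho)$. Define
$$\Phi(C)=\sum_xw_xf(a(x),\rho_x,\bar r_x,0),\qquad \sigma(C)^2=1+\frac1R\sum_xw_xs(x)^2.$$
By (3), every candidate satisfies
$$R_0+\Phi(C)\ge\mathrm{cost}(Q,X_C)+\gamma R\,(\sigma(C)^2-1).\tag{4}$$
The restrictions and penalties cost little at the optimum.

**Lemma 4.2.** With probability at least $1-\delta/4$ over the dictionary, some candidate $C^\circ$ has $R_0+\Phi(C^\circ)\le\mathrm{OPT}(Q)+O(\epsilon R)$.

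### 4.4 Explicit Centers

For a sample $x$ and its encodings, put $F_\ell=f(a(x),\rho_x,z_\ell,\tau_\ell)/\rho_x^2$. Let $G_\ell$ be $F_\ell-F_{\ell-1}$ clipped to the interval $[-\tau_\ell^2/\lambda,\tau_\ell^2/\lambda]$. Both depend on $C$.

> **Algorithm 1: $k$-Means under multilevel DR+CR**
>
> **data source:**
> 1. Compute $Q$, the anchors, the rings and the dictionary.
> 2. Report $n_0,R_0,R,\mathcal K$, the scaling of the weights, and the anchors and dictionary points with their radii. Report $W(a,\rho)$ for all rings with $\rho\le\rho_a/\lambda$.
> 3. For $\ell=1,\dots,L$, draw $N_\ell=\lceil k\Lambda^6\tau_\ell/\lambda^2\rceil$ samples. For each, report $a(x)$, $\rho_x$ and fresh encodings $z_\ell,z_{\ell-1}$.
>
> **server:**
>
> 4. With $\hat{\mathbb E}_\ell$ denoting the average over the samples of level $\ell$, find a candidate $\hat C$ minimizing
> $$\hat\Phi(C)=\sum_{a}\ \sum_{\rho_a\le\rho\le\rho_a/\lambda}W(a,\rho)f(a,\rho,0,1)+R\sum_{\ell=1}^L\hat{\mathbb E}_\ell G_\ell.$$
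> 5. Return $X_{\hat C}$ and the estimate $R_0+\hat\Phi(\hat C)$, undoing the scaling.

The central step of the analysis is the following uniform bound.

**Lemma 4.3.** For every dictionary, with probability at least $1-\delta/4$, all candidates satisfy $|\hat\Phi(C)-\Phi(C)|\le\gamma R\,\sigma(C)^2$.

**Theorem 4.1.** Run Algorithm 1 with $\epsilon$ divided by a suitable constant. Then:

1. with probability at least $1-\delta$, the server outputs an explicit $(1+\epsilon)$-approximate solution and a $(1\pm\epsilon)$-estimate of $\mathrm{OPT}(P)$;
2. the communication cost is $O(kd/\epsilon)+\tilde O(N^*)$;
3. the complexity at the source is $\tilde O(nd+d\cdot\mathrm{poly}(k/\epsilon))$.

### 4.5 Removing the Dependence on $d$

We use an auxiliary map. It combines principal components, as in [2], with the fact that a random projection preserves norms on a convex hull, as used in [21].

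**Lemma 4.4.** In time $\tilde O(d\cdot\mathrm{poly}(k/\epsilon))$ one can compute a linear map $\Psi$ into $\tilde O(\min\{\sqrt k/\epsilon,\epsilon^{-2}\})$ dimensions that, with probability at least $1-\delta/4$, preserves the cost of every $k$-partition of $Q$ within $1\pm\epsilon$.

> **Algorithm 2: Dimension-free version**
> 1. The source computes $Q$ and $\Psi$. It runs Algorithm 1 with $\Psi(Q)$, scaled and rounded to integers, in place of $Q$.
> 2. The server returns centers $X'$ for $\Psi(Q)$ and the cost estimate.
> 3. The source groups the points $x\in Q$ by the center of $X'$ nearest to $\Psi(x)$, and takes the centroids in $\mathbb R^d$.

**Theorem 4.2.** Run Algorithm 2 with $\epsilon$ divided by a suitable constant. Then:

1. with probability at least $1-\delta$, the server outputs an implicit $(1+\epsilon)$-approximate solution and a $(1\pm\epsilon)$-estimate of $\mathrm{OPT}(P)$;
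2. the communication cost is $\tilde O(\min\{k^{3/2}/\epsilon^2,\ k/\epsilon^3\})$;
3. the complexity at the source is $\tilde O(nd+d\cdot\mathrm{poly}(k/\epsilon))$.

### 4.6 Summary of Comparison

| Method | Implicit | Implicit, fixed $k$ | Explicit |
|---|---|---|---|
| Theorem 4.4 of [1] | $\tilde O(k^3/\epsilon^6)$ | $\tilde O(\epsilon^{-6})$ | see Section 3.3 |
| Best CR with best DR [2]–[7] | $\tilde O(N^*\min\{k/\epsilon,\epsilon^{-2}\})$ | $\tilde O(\epsilon^{-3})$ | $O(kd/\epsilon)+\tilde O(N^*\min\{d,k/\epsilon\})$ |
| This paper | $\tilde O(N^*)$ | $\tilde O(\epsilon^{-2})$ | $O(kd/\epsilon)+\tilde O(N^*)$ |

## 5 Lower Bounds

An unrestricted source could solve the problem itself and send the answer. A lower bound that matches our results must therefore rest on a computational assumption.

**Theorem 5.1.** Assume $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, and fix $\beta\in(0,1)$. Consider schemes that succeed with probability at least $0.9$ and whose source runs in time $\mathrm{poly}(n,d,B,1/\epsilon)$.

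1. For any fixed $k\ge2$, no scheme estimates $\mathrm{OPT}(P)$ within $1\pm\epsilon$ using $O(\epsilon^{-2+\beta})$ scalars, even in dimension at most $\epsilon^{-\beta}$.
2. Let $k=k(\epsilon)\ge2$ and $d=d(\epsilon)\ge1/\epsilon$ be bounded by polynomials in $1/\epsilon$. No scheme outputs explicit $(1+\epsilon)$-approximate centers using $O(kd\,\epsilon^{-1+\beta})$ scalars.

*Remark:* Up to an arbitrarily small power of $\epsilon$, Theorem 4.2 is thus optimal for every fixed $k\ge2$. For polynomially bounded parameters, Theorem 4.1 is optimal in the same sense for every fixed $k\ge2$, and for all $k\ge2$ when $d\ge\min\{\sqrt k/\epsilon,\epsilon^{-2}\}$.

Both parts use one construction. For a weighted set $Y$, let $H(a)=\sum_{y\in Y}w_y(\langle y,a\rangle-1)_+$. If there is a center at the origin, adding a center $c\neq0$ lowers the cost of $Y$ by the *gain*
$$\sum_yw_y(2\langle y,c\rangle-\|c\|^2)_+=\frac{4H(a)}{\|a\|^2},\qquad a=\frac{2c}{\|c\|^2}.\tag{5}$$

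**Lemma 5.1.** Let $q$ be a multilinear polynomial of degree $D$ in $m-1$ variables, whose coefficients have absolute sum at most an integer $\Gamma\ge1$. Put $K=10m\Gamma$. In time polynomial in $m,\Gamma,2^D$ and the size of $q$, one can construct a weighted set $Y\subset\mathbb R^m$ with $\sum_yw_y\|y\|^2=O(m^3\Gamma\log(m\Gamma))$ such that:

1. $H(a)\le2K\|a\|^2$ for all $a$;
2. if $q\le0$ on $\{\pm1\}^{m-1}$, then $H(a)\le K\|a\|^2$ for all $a$;
3. if $q=1$ somewhere on $\{\pm1\}^{m-1}$, then $H(a)\ge(K+1/m)\|a\|^2$ for some $a\ne0$.

## 6 Conclusion

Applying DR and CR at all accuracies at once gives a summary with about as many scalars as the best known coresets have points. Its dependence on $\epsilon$ for fixed $k$, and the additional cost of explicit centers, are essentially optimal for polynomial-time sources. We do not know whether the factor $\min\{\sqrt k,1/\epsilon\}$ in $N^*$ is necessary. The results are theoretical and concern a single source. As in [1], the server solves its optimization problem exactly.

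## Appendix A: Proofs

### A.1 Proof of Lemma 4.1

Both parties use the orthonormal basis of $V$ obtained by Gram–Schmidt from the anchor differences and the dictionary. We choose a subspace $V'$ and an accuracy $\theta$ as follows.

- If $\tau\ge k^{-1/2}$, take $V'=\{0\}$ and $\theta=\tau/2$.
- Otherwise take $V'=V_i$ for the least $i$ with $2^ik\ge\sqrt k/\tau$, and $\theta=\frac12\tau^{1/2}k^{-1/4}$. Here $i\le L$.

Let $v^\perp$ be the component of $v$ orthogonal to $V'$. In the second case $\|v^\perp\|\le2^{-i/2}\|v\|_*\le\tau^{1/2}k^{1/4}\|v\|_*$. So in both cases
$$\theta\|v^\perp\|\le\tfrac\tau2\|v\|_*,\qquad \theta\le\tfrac12\sqrt\tau,\qquad \dim V'+\theta^{-2}=O(\min\{\sqrt k/\tau,\tau^{-2}\}).$$

Take $S$ from Lemma 3.1, acting on $V$, with $p=(\lambda/M)^4/(k(|U|+1))$. Its seed has $O(\Lambda^2)$ bits. Send the seed, $r-r^\perp$ and $Sr^\perp$. Round them so that the decoded $z$ is within $\tau/2$ of $(r-r^\perp)+(S^TSr^\perp)^\perp$. Then
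$$|\langle z-r,v\rangle|\le|\langle Sr^\perp,Sv^\perp\rangle-\langle r^\perp,v^\perp\rangle|+\tfrac\tau2\|v\|.$$

Except with probability $p$, this is at most $\tau\|v\|_*$. For a fixed atom $v$, it is at most $\sqrt\tau$ except with probability $p$. The source checks all atoms and sends $z=0$ if any check fails. This gives items 1 and 3.

Item 2 follows from $\|S\|_F^2=\dim V\le M+k$. ∎

### A.2 Proof of Lemma 4.2

Fix an optimal partition $T_1,\dots,T_k$ of $Q$, with weights $W_j>0$ and centroids $\mu_j$. Let $a_j$ be the anchor nearest to $\mu_j$. Let $\kappa_j$ be the power of 2 with
$$R/(4kW_j)<\kappa_j^2\le R/(kW_j).$$
Considering the heaviest point of $T_j$ shows that $\kappa_j\in\mathcal K$.

For $x\in T_j$, put $h_x=a_j-a(x)$. Then $\|h_x\|\le2\|\mu_j-a(x)\|$, so
$$\sum_xw_x\|h_x\|^2\le8(\mathrm{OPT}(Q)+R_0)\le16R.\tag{6}$$

*Step 1: if $x\in T_j$, then $j\in J(a(x),\rho_x)$.* Let $a=a(x)$ and $D=\|\mu_j-a\|$. If $D\le20\rho_x$, then $\|h_x\|\le40\rho_x$ and we are done.

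Suppose $D>20\rho_x$. Since $\mu_j$ is a nearest center to $x$, every center is at distance at least $D-2\rho_x\ge0.9D$ from $a$. The ring $(a,\rho_a)$ lies within $0.05D$ of $a$ and has weight at least $W(a)/2$. There are two cases.

- If no other center is within $2D$ of $a$, the whole ring lies in $T_j$. Then $W_j\ge W(a)/2$.
- Otherwise, reassign $T_j$ to such a center. Since $\mu_j$ is a centroid, this costs at most $9W_jD^2$. Then place the freed center at $a$ and assign the ring to it. This saves at least $(0.85^2-0.05^2)D^2W(a)/2=0.36D^2W(a)$. Optimality gives $W_j\ge W(a)/25$.

In both cases (1) gives $\kappa_j^2\le25R/(kW(a))\le250\rho_a^2$, so $\kappa_j\le40\rho_x$. This proves the claim. In particular, every $J(a,\rho_a)$ is nonempty.

*Step 2: the vectors $e_j$.* For $b\le M$ let
$$e_j^{(b)}=-\frac1{W_j}\sum_{x\in T_j}w_xh_x+\frac R{W_jb}\sum_{i\le b:\ y_i\in T_j}\frac{r_{y_i}}{\rho_{y_i}^2}.$$
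Its mean is $\mu_j-a_j$, and
$$\mathbb E\|e_j^{(b)}-(\mu_j-a_j)\|^2\le\frac{R^2}{W_j^2b}\sum_{x\in T_j}\frac{\mathcal D(x)}{\rho_x^2}=\frac R{W_jb}.\tag{7}$$

If $b=2^ik\le M$, then $e_j^{(b)}\in V_i$, so (7) gives
$$\mathbb E\sum_jW_j\,2^i\,\mathrm{dist}(e_j^{(M)},V_i)^2\le4R.$$
For larger $i$ the distance is zero. Next,
$$\|e_j^{(M)}\|_U\le\frac1{W_j}\sum_{x\in T_j}w_x\|h_x\|+\frac R{W_jM}\sum_{i:\ y_i\in T_j}\frac1{\rho_{y_i}}.$$
The last term has mean $\sum_{x\in T_j}w_x\rho_x/W_j$ and variance at most $R/(W_jM)$. By Cauchy–Schwarz and (6), $\mathbb E\sum_jW_j\|e_j^{(M)}\|_U^2\le36R$.

By Markov's inequality, with probability at least $1-\delta/4$,
$$\sum_jW_j\|e_j^{(M)}\|_*^2=O(LR),\qquad \sum_jW_j\|a_j+e_j^{(M)}-\mu_j\|^2=O(\epsilon R).$$

Take a representation attaining $\|e_j^{(M)}\|_U$, and round its coefficients toward zero to multiples of $\lambda\kappa_j/|U|$. Call the result $e_j$. The change has norm at most $\lambda\kappa_j$ in $\|\cdot\|_U$, and hence at most $\kappa_j$ in $\|\cdot\|_*$. Put $m_j=1+\lceil\|e_j^{(M)}\|_*/\kappa_j\rceil$. Then $\sum_jm_j^2=O(kL)$, so we have a candidate $C^\circ$ when $c_1$ is large.

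*Step 3: its value.* By Step 1 we may use index $j$ for every $x\in T_j$. By (6) and $W_j\kappa_j^2\le R/k$, this assignment has $\sum_xw_xs_j^2=O(LR)$. Also $q_j-\|e_j\|^2\le\gamma s_j^2$. So (3) gives
$$R_0+\Phi(C^\circ)\le\mathrm{OPT}(Q)+\sum_jW_j\|a_j+e_j-\mu_j\|^2+O(\gamma LR)\le\mathrm{OPT}(Q)+O(\epsilon R).\qquad∎$$

### A.3 Proof of Lemma 4.3

Fix the dictionary. For a function of one sample, expectations and $L_2$ norms are over $x\sim\mathcal D$ and the encoding seeds. Put $F_\infty=f(a(x),\rho_x,\bar r_x,0)/\rho_x^2$. Then
$$\Phi=R\,\mathbb EF_\infty,\qquad \sigma(C)^2=1+\mathbb E(s(x)/\rho_x)^2.$$
The hidden constants in this proof do not depend on $c_2$. We use two standard results.

- *Dual Sudakov inequality* [22, Section 3.3]. Given $N$ vectors $y$ of norm at most 1, a Euclidean ball of radius $r$ is covered by $\exp(O(r^2\eta^{-2}\log2N))$ balls of radius $\eta$ in the seminorm $\max_y|\langle y,\cdot\rangle|$.
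- *Bracketing inequality* [23, Lemma 3.4.2]. Suppose every $g\in\mathcal G$ has $\|g\|_2<\alpha$ and $\|g\|_\infty\le b$. Let $N_{[]}(\eta)$ be the least number of brackets $\{g:g^-\le g\le g^+\}$ with $\|g^+-g^-\|_2\le\eta$ that cover $\mathcal G$. Put $I=\int_0^\alpha\sqrt{1+\log N_{[]}(\eta)}\,d\eta$. For $N$ independent samples,
$$\mathbb E\sup_{g\in\mathcal G}|\hat{\mathbb E}g-\mathbb Eg|=O\Big(\frac I{\sqrt N}+\frac{I^2b}{\alpha^2N}\Big).\tag{8}$$

**Lemma A.1.** For each candidate $C$ and $0\le\ell\le L$, there is a random variable $D_\ell\ge0$ with $\|D_\ell\|_2=O(\sigma(C))$ such that, for every outcome:

1. $|F_\ell-F_\infty|\le\tau_\ell D_\ell$;
2. if each score $f_j(z_\ell,\tau_\ell)$, $j\in J(a(x),\rho_x)$, is perturbed by at most $\eta\rho_xs_j$, where $\eta\le\tau_\ell/2$, then $F_\ell$ changes by at most $\eta D_\ell$.

*Proof.* Write $\tau=\tau_\ell$, $\rho=\rho_x$ and $s=s(x)$. The difference of two minima is bounded by the larger of the differences at their two minimizers. It therefore suffices to bound $s_{j'}$ for a minimizer $j'$ of the perturbed scores, allowing the zero perturbation.

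Suppose first that $|\langle z_\ell-\bar r_x,v_j\rangle|\le\tau s_j$ for all $j$. By (2), each perturbed score exceeds the exact score by between $0.5\tau\rho s_j$ and $5.5\tau\rho s_j$. Comparing $j'$ with the exact minimizer gives $s_{j'}\le11s$. The unperturbed scores give $0\le F_\ell-F_\infty\le5\tau s/\rho$. So $D_\ell=11s/\rho$ works for these outcomes.

Given $x$, the remaining outcomes have probability at most $(\lambda/M)^4$ by Lemma 4.1. Since $\|z_\ell\|\le4M$, each perturbed score lies between $\gamma s_j^2-8M\rho s_j$ and $3s_j^2+(8M+4)\rho s_j$. Comparing $j'$ with the exact minimizer, and using $\gamma\ge\lambda$, gives $s_{j'}=O(M/\lambda)(s+\rho)$. Each score differs from the exact score by $O(M\rho s_j)$. Since $\tau\ge\lambda$, we can take $D_\ell=O(M^2/\lambda^2)(1+s/\rho)$ for these outcomes.

Both cases contribute $O(\sigma(C)^2)$ to $\mathbb ED_\ell^2$. ∎

**Lemma A.2.** Let $0<\eta\le\tau\le1$. Let $Z$ be a finite set of vectors $y+\xi$ with $\|y\|\le1$ and $\max_{u\in U}|\langle\xi,u\rangle|\le\sqrt\tau$. Then $\mathrm{conv}(U)$ can be split into
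$$\exp\big(O(\tau\eta^{-2}\log(2|Z|)\log(2|U|))\big)$$
cells such that $|\langle z,e-e'\rangle|\le\eta$ for all $z\in Z$ and all $e,e'$ in the same cell.

*Proof.* We use Maurey's sampling argument. Let $t=\lceil32\tau\eta^{-2}\ln(8|Z|)\rceil$. Given $e$, let $\bar e$ be the average of $t$ independent atoms with mean $e$. Then $\mathbb E\|e-\bar e\|^2\le1/t$. By the inequalities of Markov and Hoeffding, some outcome has $\|e-\bar e\|\le2/\sqrt t$ and $|\langle\xi,e-\bar e\rangle|\le\eta/4$ for every $\xi$. There are at most $|U|^t$ possible $\bar e$.

By the dual Sudakov inequality, the ball of radius $2/\sqrt t$ is covered by $\exp(O(1/\tau))$ balls of radius $\eta/4$ in $\max_y|\langle y,\cdot\rangle|$. Note that $1/\tau\le\tau/\eta^2$. Define the cell of $e$ by $\bar e$ and a ball containing $e-\bar e$. Within a cell, $y$ and $\xi$ each contribute at most $\eta/2$. ∎

*Brackets.* Fix $\ell\ge1$, $\sigma\ge1$ and $\eta\le\tau_\ell/2$, and write $\tau=\tau_\ell$. Let $Z$ contain all possible values of $z_\ell$ and $z_{\ell-1}$, and the normalized anchor differences. By Lemma 4.1, $\log|Z|=O(\Lambda^2)$, and Lemma A.2 applies with parameter $2\tau$.

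Classify the candidates with $\sigma(C)\le\sigma$ by two pieces of data:

- the tuple $(a_j,\kappa_j,m_j,q_j)_{j\le k}$, which takes $\exp(O(k\Lambda))$ values;
- for each $j$, the cell of $e_j/(m_j\kappa_j)\in\mathrm{conv}(U)$ at precision $\eta/(82m_j)$.

Since $\sum_jm_j^2=O(k\Lambda)$, there are $\exp(O(k\Lambda^4\tau/\eta^2))$ classes.

Candidates in one class have the same sets $J$ and the same numbers $s_j$. For $j\in J(a,\rho)$, the definition of $J$ gives $\kappa_j\|h_j\|\le40\rho s_j$. So, at levels $\ell$ and $\ell-1$, their scores differ by at most
$$\frac{2\eta}{82}\big(\kappa_j\|h_j\|+\rho\kappa_j\big)\le\eta\rho s_j.$$

Choose a representative of the class. By Lemma A.1, every $G_\ell$ in the class is pointwise within $\eta(D_\ell+D_{\ell-1})$ of the representative's, because clipping is 1-Lipschitz. Each class therefore lies in a bracket of $L_2$ width $O(\eta\sigma)$.

*Sampling error.* Lemma A.1 also gives
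$$\|G_\ell\|_2\le\|F_\ell-F_{\ell-1}\|_2=O(\tau\sigma(C)).\tag{9}$$
Apply (8) with $\alpha=\Theta(\tau\sigma)$ and $b=\tau^2/\lambda$. For $\eta\le2^{-c\Lambda}$, with $c$ a large constant, bound the number of brackets by the number of candidates. This range contributes $O(\sigma\sqrt\tau)$ to $I$. Hence
$$I=O(\sigma\sqrt\tau)+O(\sigma)\int_{2^{-c\Lambda}}^{\tau/2}\frac{\Lambda^2\sqrt{k\tau}}\eta\,d\eta=O(\sigma\Lambda^3\sqrt{k\tau}).$$
By the choice of $N_\ell$, the right side of (8) is $O(\lambda\sigma)$. Summing over the ranges $2^i\le\sigma(C)<2^{i+1}$ gives
$$\mathbb E\sup_C\frac{|\hat{\mathbb E}_\ell G_\ell-\mathbb EG_\ell|}{\sigma(C)^2}\le\sum_{i\ge0}4^{-i}\,O(\lambda2^{i+1})=O(\lambda).$$
Now sum over $\ell$ and apply Markov's inequality. With probability at least $1-\delta/4$, the total sampling error in $\hat\Phi(C)$ is $O(L\lambda R\sigma(C)^2)$ for all $C$.

*Bias.* We have
$$\Phi/R=\mathbb EF_0+\sum_{\ell=1}^L\mathbb E(F_\ell-F_{\ell-1})+\mathbb E(F_\infty-F_L).$$
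The mean of $\hat\Phi/R$ differs from this in three ways.

First, it omits the last term, which is $O(\lambda\sigma(C))$ by Lemma A.1.

Second, it clips the increments. By (9), this changes each expectation by at most $\mathbb E(F_\ell-F_{\ell-1})^2\cdot\lambda/\tau_\ell^2=O(\lambda\sigma(C)^2)$.

Third, it omits from $\mathbb EF_0$ the rings with $\rho>\rho_a/\lambda$. Since $J(a,\rho)\supseteq J(a,\rho_a)$, (2) gives $0\le f(a,\rho,0,1)\le(\rho/\rho_a)f(a,\rho_a,0,1)$. By (1),
$$\sum_{\rho>\rho_a/\lambda}W(a,\rho)\frac\rho{\rho_a}\le\lambda\sum_\rho W(a,\rho)\frac{\rho^2}{\rho_a^2}\le6\lambda W(a,\rho_a).$$
So the omitted part is at most $6\lambda\,\mathbb EF_0$. Evaluating at the exact minimizer gives $F_0\le3(s(x)/\rho_x)^2+3s(x)/\rho_x$, and thus $\mathbb EF_0=O(\sigma(C)^2)$.

The total error is $O(L\lambda R\sigma(C)^2)$. This is at most $\gamma R\sigma(C)^2$ when $c_2$ is large. ∎

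### A.4 Proof of Theorem 4.1

For 1), assume the events of Theorem 3.1 and Lemmas 4.2 and 4.3. Applying (4) to $C^\circ$ gives $\gamma R\sigma(C^\circ)^2=O(\epsilon R)$. Therefore
$$\mathrm{cost}(Q,X_{\hat C})-\gamma R\le R_0+\hat\Phi(\hat C)\le R_0+\hat\Phi(C^\circ)\le\mathrm{OPT}(Q)+O(\epsilon R).$$
The first inequality uses (4) and Lemma 4.3, the second the choice of $\hat C$, and the third both lemmas. Since $R=O(\mathrm{OPT}(Q))$, the centers and the estimate have relative error $O(\epsilon)$ for $Q$, and hence for $P$.

For 2), line 2 sends $O((k+M)d+kL)=O(kd/\epsilon)$ scalars. Level $\ell$ sends
$$N_\ell\cdot\tilde O(\min\{\sqrt k/\tau_\ell,\tau_\ell^{-2}\})=\tilde O\big(k\lambda^{-2}\min\{\sqrt k,1/\tau_\ell\}\big)=\tilde O(N^*)$$
scalars, and there are $L=O(\log(1/\epsilon))$ levels.

For 3), every step after Theorem 3.1 works on $\mathrm{poly}(k/\epsilon)$ vectors in $\mathbb R^d$, and takes time $\tilde O(d\cdot\mathrm{poly}(k/\epsilon))$. ∎

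### A.5 Proof of Lemma 4.4

If $k>\epsilon^{-2}$, use the JL lemma on the $n_0$ points. This suffices because a partition cost is a nonnegative combination of squared pairwise distances.

Otherwise let $b=\Theta(\sqrt k\log(2n_0)/\epsilon)$, with a large constant. Let $\Pi$ project onto the span of $A$ and the top $b$ eigenvectors of $\sum_xw_xr_xr_x^T$. Put $t_x=(I-\Pi)x=(I-\Pi)r_x$. The matrix $\Sigma=\sum_xw_xt_xt_x^T$ has trace at most $R_0$ and operator norm at most $R_0/b$.

Let $G$ have $b$ rows with independent $N(0,1/b)$ entries, and set $\Psi(x)=(\Pi x,Gt_x)$. Its dimension is at most $k+2b=O(b)$. Two events hold together with probability at least $1-\delta/4$.

- We have $|\sum_xw_x\|Gt_x\|^2-\mathrm{tr}\,\Sigma|=O(R_0/b)$, because the variance is $2\|\Sigma\|_F^2/b\le2R_0^2/b^2$.
- We have $|\|Gv\|-\|v\||\le\theta:=O(\sqrt{\log(2n_0)/b})$ on the convex hull of the normalized nonzero vectors $\pm t_x$, by the matrix deviation inequality [24, Theorem 9.1.1].

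Consider a partition. Let part $j$ have weight $W_j$, and let $\bar t_j$ and $\nu_j$ be the weighted means of $t_x$ and $\|t_x\|$ over it. Cauchy–Schwarz gives $W_j\|\bar t_j\|^2\le R_0/b$ and $\sum_jW_j\nu_j^2\le R_0$.

The vectors $t_x$ contribute $\mathrm{tr}\,\Sigma-\sum_jW_j\|\bar t_j\|^2$ to the cost. Since $|\|G\bar t_j\|-\|\bar t_j\||\le\theta\nu_j$, applying $G$ changes this by at most
$$O(R_0/b)+\sum_jW_j\big(2\theta\nu_j\|\bar t_j\|+\theta^2\nu_j^2\big)=O\big(1/b+\theta\sqrt{k/b}+\theta^2\big)R_0\le\epsilon\,\mathrm{OPT}(Q).\qquad∎$$

### A.6 Proof of Theorem 4.2

Moving each point by at most $\eta$ changes the square root of any cost by at most $\eta(\sum_xw_x)^{1/2}$. Since $\mathrm{OPT}(Q)\ge1/2$, rounding $\Psi(Q)$ and $X'$ to $O(B)$ bits per coordinate causes relative error $O(\epsilon)$.

By Section A.4, $X'$ induces a $(1+O(\epsilon))$-optimal partition of $\Psi(Q)$. By Lemma 4.4, this partition is $(1+O(\epsilon))$-optimal for $Q$. Its centroids are then $(1+O(\epsilon))$-optimal for $P$. The cost estimate transfers in the same way. Each of the four events used fails with probability at most $\delta/4$.

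Substituting the dimension of Lemma 4.4 into Theorem 4.1 gives communication $\tilde O(N^*)$. The additional work at the source takes time $\tilde O(d\cdot\mathrm{poly}(k/\epsilon))$. ∎

### A.7 Proof of Lemma 5.1

Let $p(a)=(1-\cos\pi a_m)\,q(\cos\pi a_1,\dots,\cos\pi a_{m-1})$. In case 2, $p\le0$ everywhere by multilinearity. In case 3, $p(a)=2$ for some $a\in\{0,1\}^m$.

Expanding products of cosines and using $p(0)=0$, we get
$$p(a)=\sum_xb_x(\cos\pi\langle x,a\rangle-1),\qquad x\in\{0,\pm1\}^m,\quad\sum_x|b_x|\le2\Gamma.$$
Each monomial of $q$ yields $O(2^D)$ terms. The matrix $\Sigma=\frac{\pi^2}2\sum_x|b_x|xx^T$ has absolute row sums at most $K$. Hence $p(a)\le a^T\Sigma a\le K\|a\|^2$.

By diagonal dominance, $K\|a\|^2-a^T\Sigma a$ is a nonnegative combination of terms $a_i^2$ and $(a_i\pm a_j)^2$, with coefficients summing to at most $mK$. Each function $b_x(\cos\pi t-1)+|b_x|\pi^2t^2/2$ is convex. Therefore
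$$p(a)+K\|a\|^2=\sum_ig_i(\langle x_i,a\rangle),$$
where $x_i\in\{0,\pm1\}^m$, each $g_i$ is even and convex with $g_i(0)=0$, and $\sum_i\|g_i''\|_\infty\le6mK$.

Write $g_i(t)=\int_0^\infty g_i''(\theta)(|t|-\theta)_+\,d\theta$, and put $\nu=1/(6m^2K)$. Discard the range $\theta>m$. For $1\le l\le m/\nu$, move the mass $\mu_{il}$ of $g_i''$ on $((l-1)\nu,l\nu]$ to the point $l\nu$. These changes only decrease the sum. On $\{0,1\}^m$ they decrease it by at most $\nu m\cdot6mK=1$.

The resulting sum is $H(a)$ for the points $\pm x_i/(l\nu)$ with weights $\mu_{il}\,l\nu$. Items 1–3 follow, using $\|a\|^2\le m$ for item 3. Finally,
$$\sum_yw_y\|y\|^2\le2m\sum_{i,l}\|g_i''\|_\infty/l=O(m^3\Gamma\log(m\Gamma)).\qquad∎$$

### A.8 Proof of Theorem 5.1

We use two known results.

- Drucker [18]: Suppose a randomized polynomial-time algorithm maps $T=\mathrm{poly}(s)$ 3-CNF formulas on $s$ variables to $o(T)$ bits. If some function of its output decides, with error at most $0.1$, whether one of the formulas is satisfiable, then $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
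- Goldreich and Vadhan [25]: Given two sampling circuits whose output entropies differ by at least 1, deciding which entropy is larger is a promise problem in $\mathrm{AM}\cap\mathrm{coAM}$. In particular, it has nondeterministic circuits of polynomial size.

All numbers in the instances below are bounded by $\mathrm{poly}(s)$. A *pin* is a point whose weight is a sufficiently large polynomial. Every 2-approximate solution has a separate center extremely close to each pin. We move these centers onto the pins and call the other centers *free*. We also round weights and coordinates to multiples of a sufficiently small $1/\mathrm{poly}(s)$. These operations change the relevant costs by $o(1/m)$. After rescaling, we obtain legal inputs of polynomial size with $B=O(\log s)$.

**For 1)**, let $T=\Theta(s^c)$ be a power of 4, where $c>32/\beta$. Index the $T$ formulas by $\iota\in\{\pm1\}^{\log_2T}$. For each of the at most $8s^3$ possible clauses $e$, let $b_e(\iota)$ indicate that formula $\iota$ contains $e$, and let $v_e(y)$ indicate that assignment $y$ violates $e$. Put
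$$q(\iota,y)=1-\sum_eb_e(\iota)v_e(y).$$
If some formula is satisfiable, then $q=1$ somewhere on the cube. Otherwise $q\le0$ on the cube.

By Parseval and Cauchy–Schwarz, the coefficients of $b_e$ have absolute sum at most $\sqrt T$. Those of $v_e$ have absolute sum at most 1. So Lemma 5.1 applies with $m=O(s)$, $D\le\log_2T+3$ and $\Gamma=9s^3\sqrt T$.

Add to $Y$ a pin at the origin and $k-2$ distant pins, which leaves one free center. Put $Z=\sum_yw_y\|y\|^2=O(s^6\sqrt T\log s)$. By (5), up to $o(1/m)$, the optimal cost is at most $Z-4K-4/m$ if some formula is satisfiable, and at least $Z-4K$ otherwise.

Take $\epsilon=1/(s^8\sqrt T)$, so that $\epsilon Z=o(1/m)$ and $m\le\epsilon^{-\beta}$ for large $s$. The message, together with $O(\log s)$ bits describing the threshold, distinguishes the two cases. Its length is $O((s^8\sqrt T)^{2-\beta}\log s)=o(T)$. Drucker's theorem gives a contradiction.

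**For 2)**, let $T=s^c$ and $\epsilon=1/(Ts^{c_0})$. Here $c_0$ is a large absolute constant, and $c$ is chosen last.

*The instance.* For a formula $\varphi$, apply Lemma 5.1 to 1 minus the number of violated clauses, with $m=s+1$ and $\Gamma=9s^3$. This gives a set $Y_\varphi$ with $\sum_yw_y\|y\|^2\le Z_0=\mathrm{poly}(s)$. Put $g=\lfloor k/2\rfloor$ and $\zeta=1/(16mK)$.

Given $\varphi_1,\dots,\varphi_T$, draw independent uniform matrices $E_{it}\in\{\pm d^{-1/2}\}^{d\times m}$ for $i\le g$ and $t\le T$. Copy $i$ consists of a pin at its own origin and the blocks $E_{it}Y_{\varphi_t}$. Place the copies so far apart that a center has positive gain in at most one of them. If $k$ is odd, add a distant pin. There are then $g$ free centers.

Since $d\ge Ts^{c_0}$, with probability at least $0.99$ all matrices $E_i=[E_{i1},\dots,E_{iT}]$ have squared singular values in $[1-\zeta,1+\zeta]$ [24, Theorem 4.6.1].

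Let $I_t$ be the mutual information between the message and $(E_{it})_{i\le g}$.

*Claim.* If $\varphi_t$ is the only satisfiable formula, then $I_t\ge I^*:=gd/s^{c'}$, for an absolute constant $c'$.

To prove this, assume the singular value bounds. Let $a^*$ be the vector from Lemma 5.1(3), placed in block $t$ and padded with zeros. Use $a=E_i(E_i^TE_i)^{-1}a^*$ in (5). This shows that one center in copy $i$ can gain at least
$$4(K+1/m)(1-\zeta)\ge4K+3.5/m.$$
The optimal cost is at most $2gTZ_0$. So, for large $c_0$, every $(1+\epsilon)$-approximate solution has total gain at least $g(4K+3/m)$.

Call copy $i$ *exposed* if the unit direction $\theta$ from its origin to some output center has $\|E_{it}^T\theta\|^2>\zeta$. By Lemma 5.1, a free center gains at most $4K(1+\zeta)$ from the unsatisfiable blocks. It gains at most $8K\zeta$ from block $t$ of an unexposed copy. Block $t$ of an exposed copy yields a total gain of at most $2Z_0$. Since $12K\zeta<1/m$, at least $g/(mZ_0)$ copies are exposed. This event therefore has probability at least $0.89$.

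Now suppose the centers were fixed independently of $(E_{it})_i$. By Hoeffding's inequality, the copies would be exposed independently, each with probability at most $2mk\,e^{-\zeta d/(2m)}\le e^{-\zeta d/(4m)}$. The same event would then have probability at most
$$p_0=2^g\exp\big(-g\zeta d/(4m^2Z_0)\big).$$
The data processing inequality gives $I_t\ge0.89\log_2(1/p_0)-1$, which proves the claim.

*Certifying unsatisfiability.* For any tuple of formulas, independence of the matrices bounds $\sum_tI_t$ by the entropy of the message. This is $O(kd(Ts^{c_0})^{1-\beta}\log s)$, which is at most $TI^*/4$ when $c$ is large. So at least half of the positions have $I_t\le I^*/2$.

Let $\mathcal F$ be any nonempty set of unsatisfiable formulas on $s$ variables. Draw the tuple uniformly from $\mathcal F^T$, and draw $t$ uniformly. By averaging, we can fix $t$ and the other $T-1$ formulas so that at least half of the members of $\mathcal F$ give $I_t\le I^*/2$ when placed at position $t$.

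Start with all unsatisfiable formulas, remove those covered in this way, and repeat. There are at most $2^{8s^3}$ formulas, so $O(s^3)$ fixings cover them all. Use these fixings as advice.

An unsatisfiable formula has $I_t\le I^*/2$ for some fixing. By the claim, a satisfiable formula has $I_t\ge I^*$ for every fixing. Finally,
$$I_t=\mathrm{Ent}(\text{message})+gmd-\mathrm{Ent}(\text{message},(E_{it})_i),$$
and both distributions have sampling circuits of polynomial size. After padding them with uniform bits, distinguishing the two cases is an entropy comparison with gap at least 1. By [25], unsatisfiability is in $\mathrm{NP/poly}$, a contradiction. ∎
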